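# The Minimum Deadline for Communication-Free Formation of Saturated Single-Input Agents Under FDI Attacks and Gains With No Known Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which deadlines can be assigned in leader–follower formation under input saturation and false-data-injection (FDI) attacks, when each follower measures only its graph-coupled coordination error and sends no messages. The followers share a controllable single-input linear part of order $n$. Their unknown nonlinearities are matched and bounded, and their initial errors lie in a symmetric convex body. Suppose that the attack bound is positive and that the input gains have a known lower bound but no known upper bound. Then a deadline can be met on every leader-rooted digraph if and only if one unperturbed agent can meet it with an input that is *linear in its initial state* and stays within the actuator margin. The same holds for residual balls and symmetric convex state constraints. Necessity is the main result. It holds against all causal nonlinear controllers, even those that differ between followers and know the graph. The minimum deadline is given by a trace inequality and can exceed the centralized minimum time by a factor of order $\sqrt n$. For known gains and $n\ge2$, a gap first becomes possible on chains when the total perturbation bound reaches half the actuator limit.

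## I. Introduction

Fixed-time control bounds the settling time uniformly in the initial state [2], and predefined-time control lets the designer choose that bound. Vu and Doan [1] pursue this goal for saturated multi-agent systems under FDI attacks, by learning nonlinear policies of the local coordination errors. They note that actuator limits must rule out some deadlines, and they leave the minimum achievable deadline as an open question.

If every follower knows its own formation error, the answer is the classical minimum time of one agent. Followers that exchange estimates can recover this error in finite time [3]. Colunga *et al.* [4] prescribe the convergence time by tracking references that are linear in the initial coordination errors. Their protocol uses the neighbors' inputs and imposes no saturation. Such designs show that certain deadlines are achievable, but they do not show that shorter ones are impossible.

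Lower bounds for relative feedback are best understood for linear controllers [5], [6]. The closest result for nonlinear controllers is due to Farnam and Sarlette [7]. They rule out string stability for identical controllers with a fixed sampling period, even with local communication, using the finite propagation speed of information. That argument is unavailable in continuous time, where sliding modes act instantly along a chain. Followers can also signal through their motion, which is a classical reason for nonlinear decentralized controllers to outperform linear ones [8].

We show that an attacker who can imitate a neighbor's motion removes this advantage entirely. For the single-input, communication-free model of Section II, the paper contributes three results.

*First*, if a symmetric convex specification cannot be met by steering that is linear in the initial state, then no controllers meet it on a certain finite chain (Theorem 2). This requires either a positive attack bound with a large enough gain range, or a margin that is a small enough fraction of the actuator limit. Conversely, any linear steering law within the margin can be enforced on all graphs (Theorem 1).

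*Second*, for a positive attack bound and no upper gain bound, this gives the exact minimum deadline. Its gap to the centralized minimum time is governed by a projection constant (Corollary 2 and Proposition 1).

*Third*, for known gains, we find the sharp perturbation level at which signalling along chains can no longer always recover the centralized time (Theorem 3).

The protocol of Theorem 1 combines known ideas: linear references [4], integral sliding modes [9], and the maximum principle for sign protocols [10]. The new part is the converse. It extracts a linear map by averaging, as is done for Lipschitz projections and liftings in [11], [12]. Here the controllers need not even be continuous, and the bound on the linear map comes from causality.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the supremum norm in time. A *symmetric convex body* is a compact convex set $X=-X$ with nonempty interior, and $\|\cdot\|_X$ is the norm with unit ball $X$. The all-ones vector is $\mathbf 1$. The set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}0=[-1,1]$. Differential equations hold almost everywhere.

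## II. Preliminaries and Problem Formulation

### A. Preliminaries

A fixed digraph on $N$ followers has weights $a_{ij}\ge0$ and pinning gains $b_{i0}\ge0$. Define the matrix $H$ by
$$(Hz)_i=\sum_j a_{ij}(z_i-z_j)+b_{i0}z_i .$$

**Assumption 1 (Graph connectivity).** Every follower is reached from the leader by a directed path.

Under this assumption $H^{-1}$ exists and has nonnegative entries. The *chain of length $N$* has $b_{10}=1$, $a_{i,i-1}=1$ for $2\le i\le N$, and no other edges.

### B. Problem Formulation

Let $(A,B)$ be controllable, with $B\in\mathbb R^n$. The leader and the followers obey
$$\dot x_0=Ax_0+Bf_0(t,x_0),\qquad \dot x_i=Ax_i+B\big[f_i(t,x_i)+g_i(t,x_i)(u_i+u_{ai})\big].$$
The functions $f_0,f_i,g_i$ are unknown, and $f_i$ includes disturbances. As in [1], the attack $u_{ai}$ is added after the command $u_i$ has been saturated. For offsets with $\dot h_i=Ah_i$, the formation error $e_i=x_i-x_0-h_i$ satisfies
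$$\dot e_i=Ae_i+By_i,\qquad y_i=g_i(u_i+u_{ai})+\omega_i, \tag{1}$$
where $\omega_i=f_i-f_0$.

**Assumption 2 (Uncertainty and margin).** The command satisfies $|u_i|\le\bar u$. The signals $g_i,u_{ai},\omega_i$ are arbitrary bounded measurable functions of time with
$$1\le g_i\le\bar g,\qquad |u_{ai}|\le\bar u_a,\qquad|\omega_i|\le\bar\omega .$$
Here $\bar g=\infty$ means that no upper bound is known. The *margin* $\mu=\bar u-\bar u_a-\bar\omega$ is positive. The initial errors lie in a symmetric convex body $X$.

Follower $i$ has a clock and measures only
$$\chi_i=\sum_ja_{ij}(e_i-e_j)+b_{i0}e_i .$$

**Definition 1 (Local controller).** Let $\mathcal C$ be a set of pairs $(\chi,u)$ on $[0,\infty)$, with $\chi$ locally absolutely continuous, $u$ measurable and $|u|\le\bar u$. Take $d\in\mathbb R^n$ and bounded measurable scalar signals $\gamma,w$ with $\inf\gamma>0$. A pair in $\mathcal C$ is a *response* to $(d,\gamma,w)$ if
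$$\dot\chi=A\chi+B(\gamma u+w),\qquad\chi(0)=d .$$
We call $\mathcal C$ a *local controller* if it has two properties.

- **(C1)** Every triple $(d,\gamma,w)$ has a response.
- **(C2)** Given a response to $(d,\gamma,w)$, and signals $(\tilde\gamma,\tilde w)$ equal to $(\gamma,w)$ on $[0,s]$, some response to $(d,\tilde\gamma,\tilde w)$ agrees with the given one on $[0,s]$.

These properties express only solvability and causality. Dynamic, learning, sampled-data and discontinuous laws are all allowed.

**Definition 2 (Specification).** A *specification* is a family of nonempty closed convex sets $S(t)=-S(t)\subset\mathbb R^n$, $t\ge0$, such that $S(t)$ is bounded for arbitrarily large $t$. An *execution* of local controllers $\mathcal C_1,\dots,\mathcal C_N$ is a solution of (1) under Assumption 2 with $(\chi_i,u_i)\in\mathcal C_i$ for all $i$. The controllers *meet* $S$ if every execution has $e_i(t)\in S(t)$ for all $i$ and $t$.

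The *deadline $T$* is the specification with $S(t)=\mathbb R^n$ for $t<T$ and $S(t)=\{0\}$ for $t\ge T$. Replacing $\{0\}$ by a ball gives a practical deadline, as in [1].

Write $V_i(t)=\int_0^ty_i$. Integrating (1) gives
$$BV_i(t)=e_i(t)-e_i(0)-A\int_0^te_i,\qquad e_i(t)=e^{At}e_i(0)+(\mathcal TV_i)(t), \tag{2}$$
where $(\mathcal TV)(t)=BV(t)+\int_0^tAe^{A(t-\tau)}BV(\tau)\,d\tau$. On a bounded interval, $\mathcal T$ is bounded in the supremum norm.

## III. Linear Steering and a Saturation-Compatible Protocol

For a locally bounded measurable row vector $K(t)$, put
$$\Phi_K(t)=e^{At}+\int_0^te^{A(t-\tau)}BK(\tau)\,d\tau .$$
Thus $\Phi_K(t)x$ is the trajectory from $x$ under the net input $y(t)=K(t)x$.

**Definition 3 (Linear feasibility).** $K$ is a *steering law* if $|K(t)x|\le\mu$ for almost all $t$ and all $x\in X$. A specification $S$ is *linearly feasible* if some steering law satisfies $\Phi_K(t)X\subset S(t)$ for all $t$.

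**Lemma 1 (Relay comparison).** Let Assumptions 1 and 2 hold. Take measurable references with $|y_i^*|\le\mu$, and put $z_i=\int_0^t(y_i-y_i^*)$ and $\sigma=Hz$. Let $\delta\ge0$. If $u_i=-\bar u\operatorname{sgn}\sigma_i$ whenever $|\sigma_i|>\delta$, then $|z_i(t)|\le\delta(H^{-1}\mathbf 1)_i$ for all $i$ and $t$.

*Proof.* Put $\zeta=z-\delta H^{-1}\mathbf 1$ and $Z=\max_i\zeta_i$, so $Z(0)\le0$. For almost every $t$, $\dot Z=\dot\zeta_i$ for every maximizing index $i$.

Suppose $Z(t)>0$. Then $(H\zeta)_i\ge0$ at every maximizer. If equality held at all of them, no maximizer would be pinned or have a neighbor outside the set of maximizers. This contradicts Assumption 1. So some maximizer has $\sigma_i>\delta$. For that index $u_i=-\bar u$, hence $y_i\le-\mu$ and $\dot Z\le0$.

It follows that $Z\le0$ at all times. The lower bound is symmetric. ∎

**Theorem 1 (Sufficiency).** Let Assumption 2 hold and let $K$ be a steering law. Give every follower the local controller
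$$u_i\in-\bar u\operatorname{Sgn}\sigma_i,\qquad \sigma_i(t)=\frac{B^\top}{\|B\|^2}\Big[\chi_i(t)-\chi_i(0)-A\int_0^t\chi_i\Big]-\int_0^tK(\tau)\chi_i(0)\,d\tau . \tag{3}$$
On every graph satisfying Assumption 1, executions exist for all admissible data, and each satisfies $e_i(t)=\Phi_K(t)e_i(0)$. Hence every linearly feasible specification is met by one controller that does not depend on the graph or on $N$.

*Proof.* Adjoin $\int_0^t\chi_i$ to the state. Both the network and the loop in Definition 1 become differential inclusions with compact convex values and linear growth. They are measurable in time and upper semicontinuous in the state. Their solutions therefore exist and can be continued from any point [13]. This gives executions, (C1) and (C2).

By (2), $\sigma=Hz$ for the references $y_i^*(t)=K(t)e_i(0)$. Lemma 1 with $\delta=0$ gives $y_i=y_i^*$. ∎

**Remark 1.** The case $\delta>0$ of Lemma 1 bounds the error when the relay is replaced by a continuous saturation function.

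## IV. Converse Analysis

This section concerns the chain of length $N$, with arbitrary local controllers $\mathcal C_1,\dots,\mathcal C_N$. We set $e_0=0$ and $y_0=V_0=0$, so that $\chi_i=e_i-e_{i-1}$.

### A. Masking and Throttling

**Assumption 3 (Masking range).** At least one of the following holds:

- **(a)** $\bar u_a>0$ and $\bar g\ge(1+\bar u/\bar u_a)^{N-1}$;
- **(b)** $\bar u\ge2^{N-1}\mu$.

Put $\gamma_i=(1+\bar u/\bar u_a)^{i-1}$ when using (a), and $\gamma_i=2^{i-1}\mu/\bar u$ when using (b). Follower $i$ is called
$$\textit{masked}\ \text{ if } y_i=y_{i-1}+\gamma_iu_i,\qquad\qquad \textit{throttled}\ \text{ if } y_i=(\mu/\bar u)u_i .$$
In Definition 1 these modes correspond to $(\gamma,w)=(\gamma_i,0)$ and $(\gamma,w)=(\mu/\bar u,-y_{i-1})$. A masked follower learns nothing about its predecessor's motion. A throttled follower has $|y_i|\le\mu$.

**Lemma 2 (Admissibility).** Let Assumption 3 hold. If each follower switches finitely often between the two modes, then the $y_i$ are produced by signals allowed in Assumption 2.

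*Proof.* Since $\gamma_1\bar u\ge\mu$, induction gives $|y_i|\le\bar u(\gamma_1+\dots+\gamma_i)$.

To throttle, take $g_i=1$ and $u_{ai}+\omega_i=-(1-\mu/\bar u)u_i$. This has magnitude at most $\bar u-\mu=\bar u_a+\bar\omega$.

To mask under (a), take $g_i=\gamma_i$, $\omega_i=0$ and $u_{ai}=y_{i-1}/\gamma_i$. This is allowed because $|y_{i-1}|\le\bar u_a(\gamma_i-1)$.

To mask under (b), take $g_i=1$ and $u_{ai}+\omega_i=y_{i-1}-(1-\gamma_i)u_i$. Its magnitude is at most $(2^{i-1}-1)\mu+\bar u-2^{i-1}\mu=\bar u-\mu$. ∎

We call such executions *two-mode executions*.

The simplest ones have all followers always masked. For every $i$ and $d$, fix one response $(\chi,u)$ of $\mathcal C_i$ to $(d,\gamma_i,0)$, and let $D_i(d)$ be the function $t\mapsto\gamma_i\int_0^tu$. For any initial errors in $X$, these responses form the *fully masked execution*, in which
$$V_i-V_{i-1}=D_i\big(e_i(0)-e_{i-1}(0)\big). \tag{4}$$

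The next lemma says that throttling one follower translates the masked followers behind it, without their noticing.

**Lemma 3 (Insertion).** Take a two-mode execution, times $0\le s<t$, and a set $J$ of followers. Suppose every follower outside $J$ is masked after time $s$. Then there is a two-mode execution, marked by tildes, with the following properties.

1. It agrees with the given execution on $[0,s]$.
2. Followers in $J$ are throttled on $(s,t]$ and masked after $t$. All others are masked after $s$.
3. If $j\in J$, $j\le i$ and $J\cap(j,i]=\emptyset$, then $\tilde V_i-V_i=\tilde V_j-V_j$.

*Proof.* Proceed in the order $i=1,\dots,N$, setting $\tilde e_i=\tilde e_{i-1}+\tilde\chi_i$.

For $i\in J$, use (C2) to change $(\gamma,w)$ to $(\mu/\bar u,-\tilde y_{i-1})$ on $(s,t]$ and to $(\gamma_i,0)$ after $t$.

For $i\notin J$, keep the pair $(\chi_i,u_i)$. This is consistent because the predecessor is unchanged on $[0,s]$, and after $s$ the equation of $\chi_i$ does not involve the predecessor. For such $i$ we have $\tilde V_i-\tilde V_{i-1}=V_i-V_{i-1}$, which gives property 3. ∎

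### B. A Dual Certificate and Averaged Executions

**Lemma 4 (Certificate).** Suppose $S$ is not linearly feasible. Then there are times $0\le T_1<\dots<T_r=\bar T$, with $\bar T>0$ and $S(\bar T)$ bounded, and matrices $M_1,\dots,M_r$ with the following property. Put
$$m(t)=\sum_{j:\,T_j>t}M_je^{A(T_j-t)}B,\qquad \Theta=\sum_j\operatorname{tr}(M_je^{AT_j})-\mu\int_0^{\bar T}\|m\|_X .$$
Then
$$\sum_j\operatorname{tr}(M_j\Phi_j)<\Theta\quad\text{whenever }\Phi_jX\subset S(T_j)\text{ for all }j. \tag{5}$$

*Proof.* The steering laws form a convex weak-$*$ compact subset of $L^\infty$. Each map $K\mapsto\Phi_K(t)$ is affine and weak-$*$ continuous. So the constraints at finitely many times $T_j$ are already incompatible. Add a later time at which $S$ is bounded.

The tuples $(\Phi_K(T_j))_j$ form a compact convex set. It is disjoint from the closed convex set of tuples in (5), so some functional $\sum_j\operatorname{tr}(M_j\,\cdot)$ strictly separates them, with the larger values on the first set. For every bounded $K$,
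$$\sum_j\operatorname{tr}\big(M_j\Phi_K(T_j)\big)=\sum_j\operatorname{tr}(M_je^{AT_j})+\int_0^{\bar T}Km . \tag{6}$$
The infimum of (6) over steering laws is $\Theta$. ∎

Fix such a certificate. In the rest of this subsection, suppose that Assumption 3 holds and that the controllers meet $S$. Functions of time are restricted to $[0,\bar T]$.

In any two-mode execution, Lemma 3 lets us throttle all followers on $(s,\bar T]$, for any $s<\bar T$. The new errors at $\bar T$ lie in the bounded set $S(\bar T)$, and the new net inputs on $(s,\bar T]$ are bounded by $\mu$. This bounds $e_i(s)$. By (2),
$$\|V_i\|_\infty\le C\quad\text{in every two-mode execution}, \tag{7}$$
where $C$ depends only on $A,B,X,\mu,\bar T$ and $S(\bar T)$.

Fix $\varepsilon\in(0,1/2]$. Choose a finite set $\Xi=-\Xi$ of rational interior points of $X$ such that $P=\operatorname{conv}\Xi$ contains $(1-\varepsilon)X$.

For a suitable small $h>0$ there is a periodic walk $(c_k)_{k\in\mathbb Z}$ in $X\cap h\mathbb Z^n$ that visits all of $\Xi$. Its steps are $\pm h$ times coordinate vectors, and these steps also lie in $X$. To build it, follow a fine staircase from $0$ to each point of $\Xi$ and back. Let $\Lambda$ be its period.

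**Definition 4 (Ensemble).** An *$(s,q)$-ensemble* is a random two-mode execution, on a finite probability space, in which all followers are masked after time $s$. It comes with random followers $i(\beta,v)$, for $1\le\beta\le q$ and $v\in\Xi$, such that
$$e_{i(\beta,v)}(0)=v,\qquad i(\beta,v)<i(\beta',v')\ \text{ whenever }\beta<\beta' .$$
Its *profile* is $F(v)=q^{-1}\sum_\beta\mathbb E\,V_{i(\beta,v)}$, a function of time.

Let $\Psi$ be a Lipschitz row-vector function with $\Psi(0)=0$. The ensemble has *slope $\Psi$ with error $\eta$* if some scalar function $\alpha$ satisfies $\|F(v)-\alpha-\Psi v\|_\infty\le\eta$ for all $v\in\Xi$.

In that case, by (7),
$$\big\|\tfrac12\big(F(v)-F(-v)\big)-\Psi v\big\|_\infty\le\eta\quad(v\in\Xi),\qquad \|\Psi x\|_\infty\le C+\eta\quad(x\in P). \tag{8}$$

We will use one elementary fact twice. Deleting a fraction $\lambda$ of the terms from an average of vectors of norm at most $c$ changes the average by at most $2c\lambda$.

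**Lemma 5 (Masking forces linearity).** If $N=\Lambda(q+1)$, there is a $(0,q)$-ensemble that has a slope with error $6C\Lambda/q$.

*Proof.* For $d\in X$, (4) and (7) give $\|D_i(d)\|_\infty\le2C$. Put $\bar D(d)=N^{-1}\sum_iD_i(d)$.

Consider the fully masked executions with initial errors $(d,0,d,0,\dots)$ and $(-d,0,-d,0,\dots)$. Their functions $V_N$ add up to $N(\bar D(d)+\bar D(-d))$. Hence $\|\bar D(d)+\bar D(-d)\|_\infty\le2C/N$. Define $\Psi$ by $\Psi d=\bar D(d)$ on the $n$ positive lattice steps. Then $\|\bar D(d)-\Psi d\|_\infty\le2C/N$ for all $2n$ lattice steps.

Draw $o$ uniformly from $\{0,\dots,\Lambda-1\}$, and take the fully masked execution with $e_i(0)=c_{i-o}$. For $1\le k\le\Lambda$ put
$$G(k)=q^{-1}\sum_{\beta=1}^q\mathbb E\,V_{o+(\beta-1)\Lambda+k}.$$
For $k\ge2$, (4) shows that $G(k)-G(k-1)$ is the average of $D_i(c_k-c_{k-1})$ over $k\le i<k+q\Lambda$. This is within $4C/(q+1)$ of $\bar D(c_k-c_{k-1})$, and so within $6C/q$ of $\Psi(c_k-c_{k-1})$. Summing gives
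$$\|G(k)-G(1)-\Psi(c_k-c_1)\|_\infty\le6C\Lambda/q .$$
For each $v\in\Xi$, choose $k\in\{1,\dots,\Lambda\}$ with $c_k=v$ and set $i(\beta,v)=o+(\beta-1)\Lambda+k$. ∎

This slope may vary much faster than the margin permits. The next lemma slows it in one direction on one time interval, while preserving linearity and the past.

**Lemma 6 (Rank-one correction).** Suppose an $(s,4(q+1))$-ensemble has slope $\Psi$ with error $\eta$. Let $s<t\le\bar T$ and $\xi\in P$. Let $\ell$ be a row vector with $\ell\xi=1$ and $|\ell x|\le1$ on $P$. Then there is a $(t,q)$-ensemble with slope $\tilde\Psi=\Psi+z\ell$ and error $\tilde\eta=\eta+2C/(q+1)$, such that:

1. the scalar function $z$ vanishes on $[0,s]$;
2. $\|\tilde\Psi\xi-W\|_\infty\le\tilde\eta$ for some Lipschitz $W$ with $|\dot W|\le\mu$ on $(s,t)$.

*Proof.* Draw the following, independently of each other and of the given ensemble:

- an offset $o$, uniform on $\{0,1,2,3\}$;
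- labels $v^+,v^-\in\Xi$ with $\mathbb Ev^\pm=\pm\xi$;
- for each $v\in\Xi$, a sign $\vartheta_v$ that is $+$ with probability $(1+\ell v)/2$.

For $1\le\beta\le q$, put
$$k_\beta=o+4(\beta-1),\qquad j_\beta^+=i(k_\beta+1,v^+),\qquad j_\beta^-=i(k_\beta+3,v^-).$$
In each outcome apply Lemma 3 with $J=\{j_\beta^\pm:1\le\beta\le q\}$. Choose the new execution without reference to the signs $\vartheta_v$. Define
$$\tilde i(\beta,v)=\begin{cases}i(k_\beta+2,v),&\vartheta_v=+,\\ i(k_\beta+4,v),&\vartheta_v=-.\end{cases}$$
This is a $(t,q)$-ensemble. The last member of $J$ before $\tilde i(\beta,v)$ is $j_\beta^{\vartheta_v}$.

For $a=1,\dots,4$, let $F_a(v)=q^{-1}\sum_\beta\mathbb E\,V_{i(k_\beta+a,v)}$. As $o$ and $\beta$ vary, $k_\beta+a$ runs once through $4q$ of the $4(q+1)$ indices. So $F_a(v)$ is within $2C/(q+1)$ of $F(v)$, and
$$\|F_a(v)-\alpha-\Psi v\|_\infty\le\tilde\eta . \tag{9}$$

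Put
$$Z^\pm=q^{-1}\sum_\beta\mathbb E\big(\tilde V_{j_\beta^\pm}-V_{j_\beta^\pm}\big),\qquad z=\tfrac12(Z^+-Z^-).$$
These functions are Lipschitz and vanish on $[0,s]$. By property 3 of Lemma 3, the new profile is
$$\tilde F(v)=\frac{1+\ell v}{2}F_2(v)+\frac{1-\ell v}{2}F_4(v)+\frac{Z^++Z^-}{2}+z\,\ell v .$$
By (9), the new ensemble has slope $\Psi+z\ell$ with error $\tilde\eta$.

Finally let $W^\pm=q^{-1}\sum_\beta\mathbb E\,\tilde V_{j_\beta^\pm}$. Members of $J$ are throttled on $(s,t]$, so $|\dot W^\pm|\le\mu$ there. Also
$$W^+-Z^+=\mathbb E F_1(v^+),\qquad W^--Z^-=\mathbb E F_3(v^-).$$
By (9), these are within $\tilde\eta$ of $\alpha+\Psi\xi$ and $\alpha-\Psi\xi$, respectively. Hence $W=(W^+-W^-)/2$ is within $\tilde\eta$ of $\Psi\xi+z=\tilde\Psi\xi$. ∎

### C. Necessity of Linear Feasibility

The slopes have no uniform modulus of continuity, so the correction intervals must be chosen adaptively.

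**Lemma 7 (Choice of an interval).** Let $c>0$, and let $f$ be continuous on $[0,\varepsilon]$ with $|f|\le c$. Then some $\theta\in[\varepsilon e^{-2c/\varepsilon},\varepsilon]$ satisfies $\theta f(\theta)-\int_0^\theta f\ge-\varepsilon\theta$.

*Proof.* The mean $\bar f(\theta)=\theta^{-1}\int_0^\theta f$ satisfies $\theta^2\bar f'(\theta)=\theta f(\theta)-\int_0^\theta f$. If the claim failed, then $\bar f'<-\varepsilon/\theta$ on the whole interval. So $\bar f$ would fall by more than $2c$, contradicting $|\bar f|\le c$. ∎

**Theorem 2 (Necessity).** Suppose $S$ is not linearly feasible. There is an integer $N$, depending only on $(A,B,X,\mu,S)$, with the following property. If Assumption 2 holds and Assumption 3 holds for this $N$, then no local controllers $\mathcal C_1,\dots,\mathcal C_N$ meet $S$ on the chain of length $N$.

*Proof.* Constants in $O(\cdot)$ depend only on $(A,B,X,\mu,S)$ and the fixed certificate. They do not depend on $\varepsilon$ or on the controllers.

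*Step 1: Parameters.* The curve $m$ is smooth between consecutive points of $\{0,T_1,\dots,T_r\}$. Since $\|\cdot\|_P\le2\|\cdot\|_X$, some $C_1>0$ independent of $\varepsilon$ bounds $\|m\|_P$, $\|\dot m\|_P$ and $\|\ddot m\|_P$ on these pieces. Put
$$C_2=2(C+1)C_1,\qquad \theta_0=\varepsilon e^{-2C_2/\varepsilon},\qquad \bar k=r+\lceil\bar T/\theta_0\rceil .$$
Choose $q$ so large that $\eta:=(6\Lambda+3)C/q\le\varepsilon/\bar k$. Define
$$q_{\bar k}=q,\qquad q_{k-1}=4(q_k+1),\qquad N=\Lambda(q_0+1).$$

Suppose that Assumption 3 holds and some controllers meet $S$ on this chain. Start from the $(0,q_0)$-ensemble of Lemma 5. We will apply Lemma 6 at most $\bar k$ times. Every error that occurs is then at most
$$\frac{6C\Lambda}{q_0}+\sum_{k=1}^{\bar k}\frac{2C}{q_k+1}\le\eta\le1 .$$
By (8), every slope satisfies $|\Psi(\tau)x|\le(C+1)\|x\|_P$.

*Step 2: One correction.* Suppose we have reached an $(s,q_{k-1})$-ensemble with slope $\Psi$, where $s<\bar T$. Let $T_j$ be the first certificate time after $s$, and use the smooth extension of $m$ to $[s,T_j]$.

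Choose $\xi$ with $\|\xi\|_P=1$ and $m(s)\in\mathbb R\xi$. Choose $\ell$ with $\ell\xi=1$ and $|\ell x|\le1$ on $P$. Put $m^\perp=m-\xi\ell m$. Then $m^\perp(s)=0$ and $\ell m^\perp=0$. The first two derivatives of $m^\perp$ have $P$-norm at most $2C_1$.

For $0\le\theta\le T_j-s$, integration by parts gives
$$R(\theta):=\int_s^{s+\theta}\dot\Psi m^\perp=\Psi(s+\theta)m^\perp(s+\theta)-\int_s^{s+\theta}\Psi\dot m^\perp .$$
Let $f(\theta)=\Psi(s+\theta)\dot m^\perp(s)$, so $|f|\le C_2$. Expanding $m^\perp$ at $s$ yields
$$|R(\theta)|\le2C_2\theta,\qquad \Big|R(\theta)-\theta f(\theta)+\int_0^\theta f\Big|\le C_2\theta^2 .$$

Now choose the next time $t$.

- If $T_j-s\le\varepsilon$, set $t=T_j$. Then $R(t-s)\ge-2C_2\varepsilon$.
- Otherwise set $t=s+\theta$, with $\theta$ from Lemma 7. Then $t-s\ge\theta_0$ and $R(t-s)\ge-(1+C_2)\varepsilon(t-s)$.

Apply Lemma 6 with these $t,\xi,\ell$. Since $\ell m^\perp=0$, the correction $z\ell$ does not affect $R$. Therefore
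$$\int_s^t\dot{\tilde\Psi}m=\int_s^t(\ell m)\dot W+\int_s^t(\ell m)\frac{d}{d\tau}\big(\tilde\Psi\xi-W\big)+R(t-s).$$
After integration by parts, the middle term has magnitude at most $3C_1\eta$. Hence
$$\int_s^t\dot{\tilde\Psi}m\ge-\mu\int_s^t\|m\|_P-3C_1\eta+R(t-s). \tag{10}$$

*Step 3: Summation.* The first choice of $t$ occurs at most $r$ times, and the second at most $\bar T/\theta_0$ times. So $\bar T$ is reached within $\bar k$ corrections.

Later corrections leave the slope unchanged on earlier intervals. Thus (10) holds on every interval for the final slope, which we again call $\Psi$. Summing, and using $\bar k\eta\le\varepsilon$ and $\|\cdot\|_P\le\|\cdot\|_X/(1-\varepsilon)$, gives
$$\int_0^{\bar T}\dot\Psi m\ge-\mu\int_0^{\bar T}\|m\|_X-O(\varepsilon).$$
Put $\Phi_j=\Phi_{\dot\Psi}(T_j)$. By (6),
$$\sum_j\operatorname{tr}(M_j\Phi_j)\ge\Theta-O(\varepsilon). \tag{11}$$

*Step 4: Contradiction.* We have $\Phi_jx=e^{AT_j}x+(\mathcal T(\Psi x))(T_j)$, so $\|\Phi_j\|=O(1)$.

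Let $F$ be the final profile and let $v\in\Xi$. By (2), $e^{AT_j}v+(\mathcal TF(v))(T_j)$ is an average of errors $e_i(T_j)$ from executions. It therefore lies in $S(T_j)$. By symmetry and convexity, so does half the difference of these points for $v$ and $-v$.

By (8), $\Phi_jv$ is within $O(\varepsilon)$ of $S(T_j)$. Convexity extends this to all $v\in P$. Since $(1-\varepsilon)X\subset P$ and $\Phi_j$ is bounded,
$$\|\Phi_j\|=O(1),\qquad \operatorname{dist}\big(\Phi_jx,S(T_j)\big)=O(\varepsilon)\quad(x\in X). \tag{12}$$

If tuples satisfying (11) and (12) existed for arbitrarily small $\varepsilon$, a limit point would contradict (5). So there is an $\varepsilon>0$, determined by $(A,B,X,\mu,S)$, for which no such tuple exists. The corresponding $N$ from Step 1 proves the theorem. ∎

**Corollary 1 (Exact characterization).** Let Assumption 2 hold with $\bar u_a>0$ and $\bar g=\infty$. For every specification $S$, the following are equivalent.

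1. $S$ is linearly feasible.
2. One local controller, used by all followers, meets $S$ on every graph satisfying Assumption 1.
3. For every $N$, some local controllers $\mathcal C_1,\dots,\mathcal C_N$ meet $S$ on the chain of length $N$.

*Proof.* Theorem 1 gives 1⇒2, and 2⇒3 is immediate. Assumption 3(a) holds for every $N$, so Theorem 2 gives 3⇒1. ∎

**Remark 2.** In this setting, the smallest residual radius that can be guaranteed from time $T$ onward on all graphs is
$$\min_K\ \sup_{t\ge T}\ \max_{x\in X}\|\Phi_K(t)x\|,$$
a convex program over steering laws. Learning, heterogeneity and knowledge of the graph cannot lower it.

## V. The Minimum Deadline

### A. Trace Criterion and the Cost of Relative Measurements

Put $\varphi(t)=e^{-At}B$ and $\mathcal R(T)=\{\int_0^T\varphi y:|y|\le\mu\}$. This is the set of states that can be steered to zero in time $T$ within the margin. Its support function is $p\mapsto\mu\int_0^T|p^\top\varphi|$.

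Let $T_c(X)$ be the least $T$ with $X\subset\mathcal R(T)$. Followers that measure their own errors $e_i$ can meet exactly the deadlines $T\ge T_c(X)$. Sufficiency is Lemma 1 with $H=I$, and necessity follows by throttling.

Let $T_d(X)$ be the least linearly feasible deadline. Each of these times is $\infty$ if no such $T$ exists.

**Corollary 2 (Trace criterion).** The deadline $T$ is linearly feasible if and only if
$$|\operatorname{tr}M|\le\mu\int_0^T\|Me^{-At}B\|_X\,dt\qquad\text{for all }M\in\mathbb R^{n\times n}. \tag{13}$$
If $\bar u_a>0$ and $\bar g=\infty$, these are exactly the deadlines that local controllers can meet on all graphs. In comparison, $T\ge T_c(X)$ if and only if (13) holds for all $M$ of rank one.

*Proof.* Linear feasibility means that $-I=\int_0^T\varphi K$ for some steering law, which can be extended by zero after $T$. These integrals form a compact convex symmetric set. In the trace pairing, its support function is the right side of (13). This proves the first claim, and Corollary 1 gives the second.

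For $M=xp^\top$, (13) reads $|p^\top x|\le\mu\|x\|_X\int_0^T|p^\top\varphi|$. This holds for all $x$ and $p$ exactly when $X\subset\mathcal R(T)$. ∎

Trace conditions of this kind are familiar from minimal projections [16], and the connection is exact. Let $E_T=\{p^\top\varphi:p\in\mathbb R^n\}\subset L^1(0,T)$, which has dimension $n$ by controllability.

**Proposition 1 (Projection constant).** For $\lambda>0$, $T_d(\mathcal R(T)/\lambda)\le T$ if and only if there is a projection of $L^1(0,T)$ onto $E_T$ with norm at most $\lambda$. Consequently, for every $X$,
$$T_c(X)\le T_d(X)\le T_c(\sqrt n\,X).$$

*Proof.* The bounded projections onto $E_T$ are the maps $\psi\mapsto-\big(\int_0^T\psi K\big)\varphi$, where $K\in L^\infty$ and $\int_0^T\varphi K=-I$. Such a map has norm
$$\operatorname*{ess\,sup}_t\int_0^T|K(t)\varphi(\tau)|\,d\tau=\frac1\mu\operatorname*{ess\,sup}_t\max_{x\in\mathcal R(T)}|K(t)x| .$$
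This is at most $\lambda$ exactly when $K$ is a steering law for $\mathcal R(T)/\lambda$.

The Kadec–Snobar theorem [14] states that every $n$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt n$. This gives the upper bound. The lower bound is immediate. ∎

**Example 1 (Double integrators).** Here $E_T$ is the space of affine functions. The least norm of a projection of $L^1$ onto it is $1.2204\ldots$ [15]. So, in the setting of Corollary 1, the network needs about 22% more margin than a single agent to clear the set $\mathcal R(T)$ by time $T$.

**Example 2 (An unbounded gap).** Let $n$ be even. Let $A$ be block diagonal with blocks $4^k\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, $0\le k<n/2$. Let $B=\sqrt{2/n}\,(0,1,\dots,0,1)^\top$, and let $X$ be the Euclidean ball of radius $\rho$. Since $\|\varphi\|=1$, taking $M=I$ in (13) gives $T_d\ge n\rho/\mu$.

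For a unit vector $p$, the function $\psi=p^\top\varphi$ has mean square $1/n$ over $[0,2\pi]$. A signed sum of four powers of $4$ vanishes only by pairwise cancellation, so the mean of $\psi^4$ is at most $3/n^2$. Hölder's inequality then shows that the mean of $|\psi|$ is at least $1/\sqrt{3n}$. Hence $T_c\le\sqrt{3n}\,\rho/\mu+2\pi$, and
$$\liminf_{\rho\to\infty}T_d/T_c\ge\sqrt{n/3}.$$
In particular, the factor $\sqrt n$ in Proposition 1 has the right order.

### B. The Threshold for Known Gains

The chain in Theorem 2 is very long. A strict gap already appears with two followers and known gains.

**Theorem 3 (Half-limit threshold).** Let Assumption 2 hold with $\bar g=1$.

1. If $\bar u_a+\bar\omega<\bar u/2$, then for every $N$ and every $T>T_c(X)$, some local controllers meet the deadline $T$ on the chain of length $N$.
2. If $\bar u_a+\bar\omega\ge\bar u/2$, $n\ge2$ and $X=\mathcal R(T_0)$ with $T_0>0$, then some deadline $T>T_0=T_c(X)$ is met by no local controllers on the chain of length two.

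*Proof of 1.* Fix $T'\in(T_c(X),T)$. Then $X$ lies in the interior of $(1-\varepsilon)\mathcal R(T')$ for some $\varepsilon>0$. The law $K_0=-\varphi^\top(\int_0^{T'}\varphi\varphi^\top)^{-1}$ steers a small ball $X_0$ to zero in time $T'$ with inputs bounded by $\varepsilon\mu$.

Split a short interval $[0,\tau]$, with $\tau\le T-T'$, into $N$ slots. Put $\hat e_0=0$, and let $\hat e_i$ be $\hat e_{i-1}+\chi_i(0)$ rounded to a fine finite grid covering a neighborhood of $X$. In slot $i$, follower $i$ sends $\hat e_i$ as a binary word using $u_i=\pm\bar u$, while all other commands are zero. Then $y_i$ has the sign of $u_i$, and
$$|y_i|\ge\mu>\bar u_a+\bar\omega\ge|y_{i+1}| .$$
So follower $i+1$ reads the word from $V_{i+1}-V_i$, which it knows by (2).

For small $\tau$ and a fine enough grid, $\hat e_i\in(1-\varepsilon)\mathcal R(T')$ and $e_i(\tau)-\hat e_i\in X_0$. For each such grid point $\hat e$, fix an input $y^{\hat e}$ bounded by $(1-\varepsilon)\mu$ that steers it to zero in time $T'$, with $y^0=0$.

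Restart the clock at $\tau$. The references $y_i^*=y^{\hat e_i}+K_0\,(e_i(\tau)-\hat e_i)$, extended by zero after $T'$, are bounded by $\mu$ and bring every error to zero. Follower $i$ can compute $y_i^*-y_{i-1}^*$ from $\hat e_i$, $\hat e_{i-1}$ and $\chi_i(\tau)$. It can therefore apply the relay of Lemma 1, which enforces these references.

*Proof of 2.* For $p\ne0$, the analytic function $p^\top\varphi$ has finitely many zeros in $[0,T_0]$. So $p^\top x$ has a unique maximizer on $X$, and $X$ is strictly convex.

Intersect $X$ with a two-dimensional subspace containing $B$, and consider the chords in direction $B$. Their forward endpoints form an open boundary arc $\Gamma$, and their rear endpoints form $-\Gamma$. The two remaining boundary points $\pm c$ are the ends of these arcs. Every outer normal $p$ of $X$ at a point of $\Gamma$ has $p^\top B>0$.

Choose $x'\in\Gamma$ with $\|x'+c\|_X<1/2$. As $x$ moves along $\Gamma$ from $x'$ toward $c$, the norm $\|x-x'\|_X$ goes from $0$ to more than $3/2$. Stop where it equals $1$, and put $d=x-x'$. Then $d\neq\pm c$, because neither $x'+c$ nor $x'-c$ has norm $1$. After swapping $x$ and $x'$ if necessary, we have $x,x',d\in\Gamma$.

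Assumption 3(b) holds for $N=2$. Suppose some controllers meet the deadline $T=T_0+\theta^2$, where $\theta>0$ is small. Consider a fully masked execution with $e_2(0)\in\{x',d\}$. Let $p$ be an outer normal at $e_2(0)$ with $p^\top B=1$, so that $p^\top e_2(0)=\mu\int_0^{T_0}|p^\top\varphi|$. Throttle both followers after time $\theta$. The condition $e_2(T)=0$ gives
$$\int_0^\theta(p^\top\varphi)\,y_2\le-\mu\int_0^\theta|p^\top\varphi|+\mu\int_{T_0}^{T}|p^\top\varphi| .$$
Since $|y_2|\le3\mu$, this yields $V_2(\theta)\le-\mu\theta+O(\theta^2)$, with a constant independent of the controllers. Symmetrically, $V_2(\theta)\ge\mu\theta-O(\theta^2)$ if $e_2(0)\in\{-x',-d\}$.

Evaluate (4) at time $\theta$, where $|D_1(\cdot)|\le\mu\theta$. The initial pairs $(e_1(0),e_2(0))=(-x,-x')$ and $(x,x')$ give
$$D_2(d)\ge-O(\theta^2),\qquad D_2(-d)\le O(\theta^2).$$
The pairs $(0,d)$ and $(0,-d)$ then give
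$$D_1(0)\le-\mu\theta+O(\theta^2),\qquad D_1(0)\ge\mu\theta-O(\theta^2).$$
These are incompatible for small $\theta$. ∎

### C. Discussion

The converse depends on the information pattern. It covers any causal policy driven by $\chi_i$, however that policy is learned. It does not cover messages or absolute state measurements. In particular, it does not apply verbatim to the implementation in [1], which also uses physical states and neighboring inputs.

Exactness is proved for $\bar u_a>0$ and $\bar g=\infty$. For known gains and a fixed margin, Theorem 2 excludes each $T<T_d$ once $\bar u/\mu$ is large enough. The required $N$ and masking range are very large and have not been optimized. For a fixed finite gain range and a moderate attack, the optimal deadline over all graphs lies between $T_c$ and $T_d$, and its value in general remains open.

## VI. Conclusion

For saturated single-input followers that measure only their coordination errors, with a positive attack bound and no known upper gain bound, the symmetric convex specifications achievable on all graphs are exactly the linearly feasible ones. One relay protocol attains them, and a finite chain defeats all controllers for any other such specification. The minimum deadline is the least $T$ satisfying (13). Coupled multi-input agents, switching graphs and moderate masking ranges are natural next problems.
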